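\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\Relu}{\mathrm{ReLU}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\centerline{\bf\Large Nonlinear Approximation by Composition: Exactly Two Logarithms}
\vspace{0.7cm}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
This article asks how much approximation power is gained by composing functions of one variable. We consider compositions of arbitrarily many univariate ReLU networks of bounded depth, with $n$ parameters in all. On the unit ball of Lip $\alpha$, $0<\alpha\le1$, the uniform error is known to have order $n^{-\alpha}$ for free knot splines, $(n\ln n)^{-\alpha}$ for a single network of bounded depth, and $n^{-2\alpha}$ for general deep networks. We prove that for compositions its order is exactly $(n\ln^2n)^{-\alpha}$, provided the factors may have three hidden layers.

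The same order is exact for deep networks of width two, the narrowest that are universal. Both results extend to all Sobolev classes of smoothness at most one that embed compactly in $C[0,1]$. The upper bound rests on a recursive construction in which each parameter selects about $\ln n$ independent patterns. The lower bound is an entropy estimate that assumes nothing about the size or the selection of the parameters. The phenomenon is specific to the uniform norm: in $L_q$, $q<\infty$, both families attain $n^{-2\alpha}$.

\smallskip\noindent
{\bf AMS subject classification:} 41A25, 41A30, 41A46, 68T07\\
{\bf Key Words:} composition, ReLU networks, self similarity, metric entropy, minimal width
\end{abstract}

\section{Introduction}

Deep neural networks are built by composition, and composition is usually credited with their efficiency. For functions of one variable this view was developed by Daubechies, DeVore, Foucart, Hanin, and Petrova \cite{DDFHP}. They show that ReLU networks of fixed width cheaply produce free knot linear splines (Theorem 3.1 there), compositions (Theorem 4.1 and Proposition 4.2), and self-similar functions, which repeat one pattern on disjoint intervals (Theorem 5.1). Using self similarity, and extending a result of Yarotsky \cite{Y1}, they obtain with $n$ parameters the uniform error $(n\ln n)^{-\alpha}$ on Lip $\alpha$, and the error $n^{-1}(\ln n)^{-1+1/p}$ when $f'\in L_p$ (Theorems 7.3 and 7.4). Classical methods do not have these logarithms.

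Other work shows what lies on either side of these estimates. The logarithm needs no great depth. The construction in \cite{Y1} can be arranged in three hidden layers, and the sign pattern bounds of \cite{BMM,BHLM} show that bounded depth gives nothing more. Deep networks of a sufficiently large fixed width, however, attain $n^{-2\alpha}$. This was proved by Yarotsky \cite{Y2} with the bit extraction technique of \cite{BMM}, and extended to Sobolev and Besov classes by Siegel \cite{Si}. Those networks pass several numbers from each layer to the next. They are not obtained by composing simple functions of one variable.

This suggests a question. {\em Suppose that we may take splines, self-similar functions, or indeed any univariate networks of bounded depth, and compose as many of them as we like. What does the composition buy?}

The answer is one more logarithm, and nothing beyond it. For the unit ball of Lip $1$ in the uniform norm, the orders are as follows.
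\begin{center}
\begin{tabular}{lll}
approximants with $n$ parameters & error & \\ \hline
free knot linear splines & $n^{-1}$ & classical\\
compositions of such splines & $n^{-1}$ & Proposition \ref{P:splines}\\
one network of bounded depth & $(n\ln n)^{-1}$ & \cite{Y1,BMM}\\
compositions of networks of bounded depth & $(n\ln^2n)^{-1}$ & Theorem \ref{T:main}\\
deep networks of width two & $(n\ln^2n)^{-1}$ & Theorem \ref{T:main}\\
deep networks of large fixed width & $n^{-2}$ & \cite{Y2}
\end{tabular}
\end{center}
Theorem \ref{T:main} gives the exact order $(n\ln^2n)^{-s}$ on every Sobolev class $W^s_p$ with $1/p<s\le1$. In particular, the power of the logarithm does not depend on $p$.

Networks of width two appear here because their hidden states stay on a small union of lines, so that they too compose one-dimensional maps. Hanin and Sellke \cite{HS} showed that two is the least universal width. Park, Yun, Lee, and Shin \cite{PYLS} represent univariate splines in this width, which leads to the error $n^{-\alpha}$. Hernandez and Zuazua \cite{HZ} recently obtained the $L_p$ error $n^{-1}$ on $W^1_p$ in this width, with control of the weights. For neither of our two families do we know of a published lower bound, valid for unrestricted weights, beyond the bound $n^{-2\alpha}$ that comes from VC dimension.

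The upper bound is proved in \S\ref{S:upper}. As in \cite{Y1,DDFHP}, we store a dictionary of $n^c$ patterns. Selecting one of them conveys about $\ln n$ bits, which explains the first logarithm. The second comes from Lemma \ref{L:steer}, which makes about $K\ln K$ independent selections with $K$ translations. The lower bound is proved in \S\ref{S:lower}. A composition may have exponentially many pieces. We show that, if it is uniformly close to a Lipschitz function, then polynomially many pieces determine its shape, and they can be found in $O(\ln n)$ rounds of comparisons. Counting the outcomes of parallel rounds by sign patterns is an idea of Mulmuley \cite{Mu}. Both halving arguments are also reminiscent of the bounds of Gusfield \cite{Gu} and Carstensen \cite{Ca} for parametric shortest paths. In \S\ref{S:classes} we combine the two bounds and treat the $L_q$ norms.

\section{Preliminaries and notation}

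A {\em spline} is a continuous piecewise linear (CPwL) function on $\R$ with finitely many knots. A {\em network} is a finite directed acyclic graph with one input node and one output node. Each hidden node applies $\Relu(x)=x_+$ to an affine combination of its predecessors, and the output node returns an affine combination. The {\em size} is the number of edges plus the number of biases, one for each non-input node. The {\em depth} is the largest number of hidden nodes on a path.

\begin{definition}
The set $\Gamma^L_n$ consists of all compositions $Y_r\circ\cdots\circ Y_1$, with $r$ arbitrary, where the $Y_j:\R\to\R$ are produced by networks of depth at most $L$ whose sizes add up to at most $n$.
\end{definition}

As in \cite{DDFHP}, $\Upsilon^{2,n}$ is the set of functions
$$
A^{(n)}\circ\Relu\circ A^{(n-1)}\circ\cdots\circ\Relu\circ A^{(0)},
$$
where the $A^{(j)}$ are affine and all hidden layers have dimension two. It has $6n+1$ parameters. We write $\Gamma^L:=(\Gamma^L_n)_n$ and $\Upsilon^2:=(\Upsilon^{2,n})_n$. For a family $\cX=(\cX_n)_n$ we set
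$$
\sigma_n(f,\cX):=\inf_{S\in\cX_n}\|f-S\|,\qquad \sigma_n(U,\cX):=\sup_{f\in U}\sigma_n(f,\cX).
$$
The norm is that of $C[0,1]$ unless a subscript indicates otherwise. The modulus of continuity of $f$ is $\omega(f,\cdot)$. The constants $c,C>0$ may change from line to line.

Our constructions need only two kinds of factors. A {\em wave} is a nonconstant spline $h:\R\to[0,1]$ whose values at its knots are $0$ or $1$. Its nonconstant pieces are its {\em ramps}. An {\em elementary factor} is either
\begin{itemize}
\item a spline with $q$ knots, which has {\em cost} $q+1$, or
\item a function $x+\phi(h(x))$, where $h$ is a wave with $r$ ramps and $\phi$ is a spline with $q$ knots, which has cost $2r+q+1$.
\end{itemize}
The function $\phi\circ h$ repeats one pattern, or its reflection, on every ramp. Let $\cK_n$ be the set of compositions of elementary factors of total cost at most $n$.

\begin{lemma}\label{L:elem}
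As functions on any bounded interval, $\cK_n\subset\Gamma^3_{Cn}$ and $\cK_n\subset\Upsilon^{2,n}$.
\end{lemma}

\noindent{\bf Proof:}
A spline needs one hidden layer. For $x+\phi(h(x))$, we place the hinges of $h$ in the first layer, the single node $h=h_+$ in the second, and the hinges of $\phi$ in the third. This gives the first inclusion.

On a bounded set, a layer of width two can apply $(u,v)\mapsto(u,v_+)$ or the identity, because $u=(u+c)_+-c$ for large $c$. Hence one layer can replace $v$ by $\max\{v,\ell(u)\}$ or $\min\{v,\ell(u)\}$, with $\ell$ affine, as in \cite{HS}. Write $\phi(v)=\ell(v)+\sum_{j=1}^qc_j(v-\xi_j)_+$ with $\xi_1<\dots<\xi_q$. Starting from $(u,v)$, add $\ell(v)$ to $u$. Then, for $j=1,\dots,q$, replace $v$ by $\max\{v,\xi_j\}$ and add $c_j(v-\xi_j)$ to $u$. After $q$ layers the first coordinate is the original $u+\phi(v)$.

Starting from $(0,x)$, this produces any spline. It remains to produce $(x,h(x))$ in $2r$ layers. Start from $(x,h(-\infty))$ and treat the ramps from left to right. If $h=\ell$ on the current ramp, replace $v$ by $\min\{\max\{v,\ell(x)\},1\}$ when $\ell$ increases, and by $\max\{\min\{v,\ell(x)\},0\}$ when it decreases. Neither step changes $v$ to the left of the ramp. Depths add under composition, and the second inclusion follows. \hfill$\Box$

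\medskip
A function on a compact interval has {\em complexity} at most $n$ if it is a uniform limit of members of $\cK_n$. The complexity of $g_2\circ g_1$ is at most $3$ plus the sum of the two complexities. To see this, insert between the approximants the spline that truncates to the domain of $g_2$.

\section{Compositions gain two logarithms over adaptive partitions}\label{S:upper}

For $f\in C[0,1]$, let $\osc_N(f)$ be the least $\eps$ such that $[0,1]$ can be divided into $N$ dyadic intervals, on each of which $f$ oscillates by at most $\eps$. Up to a factor of two, this is the error of adaptive piecewise constant approximation with $N$ cells.

\begin{theorem}\label{T:upper}
For every $f\in C[0,1]$ and $N\ge2$ there is a function $g$ of complexity at most $CN/\ln^2N$ with $\|f-g\|\le2\osc_N(f)$. Here $C$ is an absolute constant.
\end{theorem}

The proof is given in \S\ref{SS:proofupper}, after two preparatory steps.

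\subsection{Steering many programs with few translations}

A {\em bridge} is a CPwL map $\varphi:[0,1]\to[0,1]$ with $\varphi(0)=0$ and $\varphi(1)=1$. It need not be monotone. A {\em dictionary} is a finite set $\cD=\{\varphi_1,\dots,\varphi_M\}$ of bridges. We denote by $Q$ the total number of knots of its members, counting $0$ and $1$ as knots of each, and by $\cD^D$ the set of compositions of $D$ members.

A spline $G$ {\em respects} the interval $I=[a,b]$ if $G(a)<G(b)$ and $G$ maps
$$
(-\infty,a],\quad [a,b],\quad [b,\infty)\qquad\text{into}\qquad(-\infty,G(a)],\quad[G(a),G(b)],\quad[G(b),\infty),
$$
respectively. Its {\em shape} on $I$ is then the bridge obtained by rescaling $I$ and $G(I)$ to $[0,1]$. If $G$ respects $I$ and $G'$ respects $G(I)$, then $G'\circ G$ respects $I$ and the shapes compose.

A {\em program} of length $K$ is a sequence $\Pi=(G_0,\dots,G_K)$ of splines with at most $Q$ knots each. With $\tau_a(x):=x+a$ and $y\in\R^K$, we put
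$$
\Pi_y:=G_K\circ\tau_{y_K}\circ\cdots\circ G_1\circ\tau_{y_1}\circ G_0 .
$$
The interval $[0,1]$ and its successive images under these $2K+1$ maps are called the {\em cores}. Given a tolerance $\eta>0$, we say that $y$ {\em steers} $\Pi$ to a bridge $\varphi$ if each $G_j$ respects the core to which it is applied, and the shape of $\Pi_y$ on $[0,1]$ is within $\eta$ of $\varphi$.

\begin{lemma}\label{L:steer}
Let $D\ge1$ and $t\ge0$ be integers and let $\eta>0$. There are $J=t2^{t-1}$ programs $\Pi^1,\dots,\Pi^J$ of length $K=2^tD$ with the following property. For any targets $\varphi^1,\dots,\varphi^J\in\cD^D$, a single vector $y\in\R^K$ steers $\Pi^c$ to $\varphi^c$ for every $c$.
\end{lemma}

Thus $K$ real numbers make $JD=Kt/2$ independent selections from $\cD$.

\medskip
\noindent{\bf Proof:}
We use induction on $t$. The case $t=0$ is empty, and there we take $y=0$. Suppose that the lemma holds for $t$. Fix a steering vector for each of the finitely many choices of targets. Let $R\ge1$ be such that all entries of these vectors, and all cores that occur, lie in $[-R,R]$. Put $\mu:=(K+3)R$, let $\lambda>2\mu$ be large, and put $\delta:=2\lambda$. Note that $\delta>16R$.

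Given two of the fixed vectors $u,v$, and any $\nu\in\{1,\dots,M\}^K$, we shall use the vector $(y_1,y_1',\dots,y_K,y_K')\in\R^{2K}$, where
\begin{equation}\label{E:shifts}
y_j:=\nu_j\delta+2v_j-u_j,\qquad y_j':=u_j-y_j .
\end{equation}
We construct three groups of programs, which read $u$, $v$, and $\nu$ from \eqref{E:shifts}.

{\em Reading $u$.} For each old program, take $(G_0,\mathrm{id},G_1,\mathrm{id},\dots,G_K)$. Since $\tau_{y_j'}\circ\tau_{y_j}=\tau_{u_j}$, it acts as the old program steered by $u$.

{\em Reading $v$.} Since $\delta>16R$, there is a nondecreasing spline $\psi$ with at most $2M\le Q$ knots such that
$$
\psi(i\delta+z)=i\delta+2z,\qquad |z|\le4R,\quad i=1,\dots,M .
$$
For $|x|\le R$ we have
$$
\psi(x+y_j)+y_j'=\nu_j\delta+2(x+2v_j-u_j)+(2u_j-2v_j-\nu_j\delta)=2(x+v_j).
$$
For each old program, take $(G_0,\psi,G_1(\cdot/2),\psi,\dots,G_K(\cdot/2))$. Each of its maps respects the current core, and on $[0,1]$ it acts as the old program steered by $v$.

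{\em Reading $\nu$.} Let $\Psi$ map the {\em slot} $[i\delta,i\delta+\lambda]$ onto itself with shape $\varphi_i$, for $i=1,\dots,M$, and let $\Psi$ be the identity elsewhere. It has at most $Q$ knots. Split $\{1,\dots,K\}$ into $2^t$ strings of $D$ consecutive indices. To each string we associate one program. Its first map is affine and increasing, and sends $[0,1]$ onto $I:=[-\mu,\lambda+\mu]$. It applies $\Psi$ between $\tau_{y_j}$ and $\tau_{y_j'}$ when $j$ is in the string. All its other maps are the identity.

We claim that the core before $\tau_{y_j}$ is $I+u_1+\dots+u_{j-1}$. If this holds for $j$, then the core after $\tau_{y_j}$ is $I+\nu_j\delta+\rho$ with $|\rho|\le\mu$. This interval consists of slot $\nu_j$ and two margins of total length $2\mu$, and it meets no other slot. So $\Psi$ respects it and maps it onto itself, and the claim holds for $j+1$. Moreover, as $\lambda\to\infty$, the shape of $\Psi$ on this core tends uniformly to $\varphi_{\nu_j}$. There are finitely many triples $(u,v,\nu)$. Hence, for one large $\lambda$, the shape of the program is always within $\eta$ of the composition of the $\varphi_{\nu_j}$ along its string.

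We now have $2J+2^t=(t+1)2^t$ programs of length $2K$, none of which depends on $(u,v,\nu)$. Given targets for them, choose $u$ for the first group, $v$ for the second, and $\nu$ for the third. \hfill$\Box$

\subsection{Running the programs side by side}

Self similarity lets us run many copies of these programs at once, paying separately only for the translations.

\begin{proposition}\label{P:parallel}
Let $T$ be a positive integer and let $g\in C[0,T]$ satisfy
\begin{equation}\label{E:form}
g(i-1+x)=F_i(\varphi^i(x)),\qquad x\in[0,1],\quad i=1,\dots,T,
\end{equation}
where $\varphi^i\in\cD^D$ and $F_i$ is CPwL with at most $b$ pieces. Then, for every integer $t\ge1$, the complexity of $g$ is at most
$$
C\big(Tb+TD/t+t4^tDQ\big).
$$
\end{proposition}

\noindent{\bf Proof:}
Fix $0<\eta<1/2$ and take the programs $\Pi^c=(G^c_0,\dots,G^c_K)$ of Lemma \ref{L:steer}. Put $P:=\lceil T/J\rceil$ and write $i=pJ+c$ with $0\le p<P$ and $1\le c\le J$. Choose $\varphi^i\in\cD^D$ arbitrarily for $i>T$. For each $p$, let $y^p$ steer every $\Pi^c$ to $\varphi^{pJ+c}$. Let $[-R,R]$ contain all cores, and let $B>R$ exceed all $|y^p_j|$ and all values of $|G^c_j|$ on $[-R,R]$.

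Let $\hat G^c_j$ equal $G^c_j$ on $[-R,R]$, equal the identity outside $(-B,B)$, and be affine on the two remaining intervals. It maps $[-B,B]$ into itself, and it respects every subinterval of $[-R,R]$ that $G^c_j$ respects. Define
$$
\Delta:=2BJ,\qquad W_p:=[4p\Delta,(4p+1)\Delta],\qquad z_{pJ+c}:=4p\Delta+(2c-1)B .
$$
The intervals $z_{pJ+c}+[-B,B]$, $1\le c\le J$, tile $W_p$. Let $h$ be the wave that rises on each $W_p$ and falls on each $W_p+2\Delta$, and set
$$
\cG_j(x):=x+\phi_j(h(x)),\qquad \phi_j(v):=\sum_{c=1}^J(\hat G^c_j-\mathrm{id})\big(\Delta v-(2c-1)B\big).
$$
This is an elementary factor of cost at most $C(P+JQ)$. On $z_{pJ+c}+[-B,B]$ it acts as $\hat G^c_j$, with the origin moved to $z_{pJ+c}$. Since $\phi_j(0)=\phi_j(1)=0$ and $|\phi_j|\le\Delta$, it maps the closure of each component of $\R\setminus\bigcup_pW_p$ into itself. Therefore $\cG_j$ respects $z_{pJ+c}+I$ whenever $G^c_j$ respects $I\subset[-R,R]$.

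Let $\cT_j$ be an increasing spline with at most $2P$ knots that equals $x+y^p_j$ on each $W_p$. The map
$$
\Phi:=\cG_K\circ\cT_K\circ\cdots\circ\cG_1\circ\cT_1\circ\cG_0
$$
respects every $z_i+[0,1]$, and its shape there is within $\eta$ of $\varphi^i$. The images $I_i\subset z_i+[-R,R]$ of these intervals are disjoint. Because $\Phi$ respects both neighbors, it maps $[z_i+1,z_{i+1}]$ into the closed gap between $I_i$ and $I_{i+1}$.

Let $F$ be the spline that equals the rescaled $F_i$ on $I_i$, $i\le T$, and is constant on each complementary interval. It exists because $F_i(1)=F_{i+1}(0)$. Let $V$ be an increasing spline with at most $2T$ knots that maps $[i-1+\eta,i-\eta]$ affinely onto $z_i+[0,1]$. Then $F\circ\Phi\circ V$ equals $g(i)$ within distance $\eta$ of each integer $i\in[0,T]$, and it tends to $g$ uniformly as $\eta\to0$. Its cost is at most $C(Tb+K(P+JQ))$. Since $K/J=2D/t$, the proposition follows. \hfill$\Box$

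\subsection{Proof of Theorem \ref{T:upper}}\label{SS:proofupper}

A {\em walk} of length $N$ is a continuous function on $[0,N]$ with slope $\pm1$ on each $[i-1,i]$. The {\em counting map} of a partition $0=x_0<\dots<x_N=1$ is the function $u$ that maps each $[x_{i-1},x_i]$ affinely onto $[i-1,i]$, with $u(x_i)=i$.

Suppose that $f$ oscillates by at most $\eps$ on each $[x_{i-1},x_i]$. Then there is a walk $w$ with $w(0)=0$ and
\begin{equation}\label{E:walk}
\|f-f(0)-\eps\,w\circ u\|\le2\eps .
\end{equation}
Indeed, let the $i$-th step move $f(0)+\eps w$ towards $f(x_i)$. By induction, $|f(x_i)-f(0)-\eps w(i)|\le\eps$ for all $i$, and this implies \eqref{E:walk}.

It therefore suffices to show that walks of length $N$, and counting maps of partitions into $N$ dyadic intervals, have complexity at most $CN/\ln^2N$. The next lemma brings both into the form \eqref{E:form}. Its combinatorial proof is in the Appendix.

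\begin{lemma}\label{L:factor}
For each integer $k\ge1$ there is a dictionary with $Q\le Ck^{16}4^k$ for which the following hold with $D=4k^3$ and $b=3k^2$.

{\bf (i)} If $w$ is a walk of length $k^4T$, then $w(k^4\cdot)$ has the form \eqref{E:form}.

{\bf (ii)} The counting map of a partition into $N$ dyadic intervals is a uniform limit of functions $g\circ v$. Here $g$ has the form \eqref{E:form} with $T\le1+5N/k^4$, and $v:[0,1]\to[0,T]$ is CPwL with at most $2T$ knots.
\end{lemma}

Take $k:=\lceil\frac18\log_2N\rceil$ and prolong the walk so that its length is a multiple of $k^4$. By Proposition \ref{P:parallel} with $t=k$, both $w$ and $u$ have complexity at most
$$
C\big(N/k^2+k^{20}16^k\big)\le CN/\ln^2N,
$$
since $16^k\le16\sqrt N$. This proves Theorem \ref{T:upper}. \hfill$\Box$

\section{Compositions cannot gain more than two logarithms}\label{S:lower}

In this section $\cX$ is $\Gamma^L$ or $\Upsilon^2$, and constants may depend on $L$ only.

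\begin{theorem}\label{T:entropy}
Let $n\ge2$, $N\ge1$, and $\eps>0$. The set
$$
\{f\in C[0,1]:\ f(0)=0,\ \ \omega(f,1/N)\le\eps,\ \ \sigma_n(f,\cX)<\eps\}
$$
is a union of at most $\exp\big(Cn\ln n\,\ln(nN)\big)$ sets of diameter at most $16\eps$.
\end{theorem}

We use Warren's theorem \cite{Wa} in the form given in \cite{GJ}: if $m\ge d$, then $m$ real polynomials of degree at most $\kappa$ in $d$ variables take at most $(8e\kappa m/d)^d$ sign vectors in $\{-1,0,1\}^m$.

Our approximants will be described by a vector $\theta\in\R^d$ with $d\le Cn$. A {\em test} is a list of at most $(nN)^C$ quotients of polynomials in $\theta$ of degree at most $Cn$. Its {\em outcome} records which quotients are defined at $\theta$, their signs, and the signs of their pairwise differences. Clearing denominators, we see that
\begin{equation}\label{E:test}
\text{a test has at most }\exp\big(Cn\ln(nN)\big)\text{ outcomes.}
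\end{equation}
We shall determine $f$, up to $16\eps$, by $O(\ln n)$ tests, each chosen in view of the earlier outcomes.

\subsection{Chains}

We first put both families into a common form. Identify $\R$ with the horizontal axis of the plane. A {\em chain} for a function $S$ consists of finite unions $X_0,\dots,X_r$ of nonvertical lines, with $X_0=X_r=\R$, and continuous maps $G_j:X_{j-1}\to X_j$ with $S=G_r\circ\cdots\circ G_1$ on $[0,1]$. Each $X_j$ carries finitely many disjoint bounded open segments, its {\em edges}, and those of $X_0$ lie in $(0,1)$. With $\gamma_j:=G_j\circ\cdots\circ G_1$ and $\gamma_0:=\mathrm{id}$, we require:
\begin{itemize}
\item[(C1)] no edge of $X_j$ contains $\gamma_j(0)$ or a crossing of two lines of $X_j$;
\item[(C2)] for $j<r$, the map $G_{j+1}$ is affine and nonconstant on each edge of $X_j$;
\item[(C3)] if $x\in[0,1]$ and $S(x)\in\Z$, then every $\gamma_j(x)$ lies in an edge of $X_j$.
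\end{itemize}
We use the abscissa as the coordinate on each line. A {\em scheme} is a symbolic description of a chain. It lists the edges. For each edge it names the line containing it and, if $j<r$, the line into which it is mapped. It also gives the endpoints of the edge and the coefficients of the affine map on it, as quotients of polynomials in $\theta$ of degree at most $C$.

\begin{lemma}\label{L:chain}
There is a collection of at most $\exp(Cn\ln n)$ schemes, each with at most $n^C$ edges and with $r\le Cn$ a power of two, that has the following property. Every member of $\cX_n$ is a uniform limit on $[0,1]$ of functions having a chain described by one of these schemes at some $\theta$.
\end{lemma}

\noindent{\bf Proof:}
In both cases $\theta$ will include the abscissae of the points $\gamma_j(0)$, and a number $R$ such that all $\gamma_j([0,1])$ have abscissae in $(-R,R)$. We restrict each line of $X_j$ to $(-R,R)$, or to $(0,1)$ if $j=0$, and cut it at the abscissa of $\gamma_j(0)$. Further cuts are described below. The edges are the resulting pieces, except those on which the next map is constant. All tests in this proof have $N=1$.

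{\bf Case 1: $\cX=\Gamma^L$.} Let $X_j=\R$, let the $G_j$ be the factors, and include their weights and biases in $\theta$. There are at most $\exp(Cn\ln n)$ possible lists of underlying graphs, and we fix one. The layer of a hidden node is the largest number of hidden nodes on a path ending there. We treat layers $1,\dots,L$ in turn, in all factors at once.

Suppose that on each current piece we know which nodes of the earlier layers are active. On that piece, the input of a node in the next layer is $a(\theta)x+b(\theta)$, with known polynomials $a,b$ of degree at most $L$. We cut at the zeros of the nonconstant inputs. One test, consisting of all $a$, $b$, $-b/a$ and the current endpoints, determines the new pieces and the active nodes on them. The number of pieces grows by a factor of at most $n+1$. A last test finds the pieces on which the output is constant. By \eqref{E:test}, these $L+1$ tests lead to at most $\exp(Cn\ln n)$ schemes.

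{\bf Case 2: $\cX=\Upsilon^2$.} We use a change of coordinates from \cite{PYLS}. After a perturbation, $A^{(0)}$ is nonconstant and $A^{(1)},\dots,A^{(n-1)}$ are invertible. With $B_1:=\mathrm{id}$ and $B_{j+1}:=A^{(j)}\circ B_j$, the function is
$$
(A^{(n)}\circ B_n)\circ(B_n^{-1}\circ\Relu\circ B_n)\circ\cdots\circ(B_1^{-1}\circ\Relu\circ B_1)\circ A^{(0)} .
$$
Applying $\Relu$ to one coordinate at a time, we write the middle part as $P_{2n}\circ\cdots\circ P_1$. Each $P_j$ fixes a closed half-plane and projects its complement, along a fixed direction, onto the boundary line $\Lambda_j$. Let $\Lambda_0:=A^{(0)}(\R)$.

After perturbing these lines and directions, we have $\Lambda_j=\{(x,a_jx+b_j)\}$ with distinct $a_j$, and $P_j$ projects along the level lines of $(x,y)\mapsto x+c_jy$, where $1+c_ja_j\ne0$. Include in $\theta$ the numbers $a_j,b_j,c_j$ and the coefficients of the first and last affine maps. Take $\Lambda_0\cup\dots\cup\Lambda_{2n}$ for every intermediate $X_j$, and cut it at all crossings. Each $P_j$ maps this set into itself. On a piece of $\Lambda_i$, it is either the identity or the map into $\Lambda_j$ given by
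$$
x\mapsto\frac{(1+c_ja_i)x+c_j(b_i-b_j)}{1+c_ja_j}.
$$
The scheme is determined by the choice of a side of each $\Lambda_j$ and by one test, which consists of the $a_j$, the abscissae of all cuts, and the slopes of all these affine maps.

In both cases we append identity maps until $r$ is a power of two. Properties (C1) and (C2) hold by construction. If some $\gamma_j(x)$ lies in no edge, then it is a cut point or lies in a piece on which the next map is constant. Such $x$ give only finitely many values $S(x)$. A small change of the output bias moves these values off $\Z$, which ensures (C3). \hfill$\Box$

\subsection{Few itineraries matter}

Fix a chain for $S$ with $V$ edges in all, and assume that
\begin{equation}\label{E:osc}
|S(x)-S(x')|<1\qquad\text{whenever }x,x'\in[0,1],\ |x-x'|\le1/N .
\end{equation}
A {\em passage} is a subinterval of $[0,1]$ at whose endpoints $S$ takes two consecutive integer values, and in whose interior $S$ lies strictly between them. The endpoints of passages are called {\em marked points}.

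An {\em itinerary} from time $a$ to time $c$ is a sequence $\pi=(e_a,\dots,e_c)$, where $e_j$ is an edge of $X_j$. Its {\em domain} is the set of points of $e_a$ whose successive images lie in $e_{a+1},\dots,e_c$. By (C1) and (C2), the domain is empty or an open segment. Distinct itineraries have disjoint domains. The image in $e_c$ of a nonempty domain is the {\em label} of $\pi$.

The label of $(e_a,\dots,e_c)$ is the intersection of $e_c$ with the image of the label of $(e_a,\dots,e_{c-1})$. By induction, each endpoint of a label is the image in $X_c$ of an endpoint of some edge. So there are at most $4V^2$ labels, although there may be exponentially many itineraries.

By (C3), every marked point $x$ has an itinerary, formed by the edges containing $\gamma_a(x),\dots,\gamma_c(x)$. A set of itineraries from $a$ to $c$ is {\em sufficient} if it contains those of all marked points.

We {\em prune} a set of itineraries as follows. Take an edge $e$ of $X_a$ and two labels $E,E'$. List the members of the set that have a nonempty domain in $e$ and label $E$ or $E'$, in the order of their domains along $e$. Divide this list into {\em runs}. These are the maximal strings of equal labels if $E\ne E'$, and the single members if $E=E'$. Select the first and the last member of each of the first $N$ and last $N$ runs. The pruned set consists of the itineraries selected for at least one triple $(e,E,E')$. It has at most $64NV^5$ members.

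\begin{lemma}\label{L:prune}
A sufficient set remains sufficient after pruning.
\end{lemma}

\noindent{\bf Proof:}
Let $x,x'$ be the endpoints of a passage, in either order. Let $\pi,\pi'$ be their itineraries, with labels $E,E'$, and let $e$ be the edge containing $z:=\gamma_a(x)$. We show that $\pi$ is selected for $(e,E,E')$. Put $g:=G_r\circ\cdots\circ G_{a+1}$, so that $S=g\circ\gamma_a$. Since $\gamma_c(x)\in E$, every domain with label $E$ contains a point where $g=S(x)$. Likewise, every domain with label $E'$ contains a point where $g=S(x')$.

{\em The run of $\pi$ is among the first $N$ or the last $N$.} Follow $\gamma_a(\xi)$ as $\xi$ decreases from $x$ to $0$. By (C1) this path leaves $e$, and it first does so through an endpoint $p$. Before that it visits all points between $z$ and $p$, and the first visits occur in order of distance from $z$. Suppose that $m$ runs lie between the run of $\pi$ and $p$. We can pick one point from a domain in each of them so that $g$ takes the successive values $S(x'),S(x),S(x'),\dots$. Thus $S$ changes by $1$ on each of $m$ intervals with disjoint interiors, and \eqref{E:osc} gives $m<N$.

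{\em The itinerary $\pi$ is first or last in its run.} This is clear if $E=E'$. Otherwise, suppose that $\pi$ has two neighbors in the list and both have label $E$. Their domains contain points $z^-,z^+$, on opposite sides of $z$, where $g=S(x)$. On the passage, $S$ takes the value $S(x)$ only at $x$. So the image of the passage under $\gamma_a$ avoids $z^\pm$, and by (C1) it stays in the segment between them. In particular, the domain of $\pi'$ lies between the domains of the two neighbors. But $\pi'\neq\pi$ is in the list, because the set is sufficient. This is a contradiction. \hfill$\Box$

\subsection{Proof of Theorem \ref{T:entropy}}

By scaling we may take $\eps=1/3$. For each $f$ in the set, use Lemma \ref{L:chain} to choose $S$ with $\|f-S\|<1/3$, together with a scheme and a vector $\theta$. Then \eqref{E:osc} holds, $|S(0)|<1$, and $\|S\|\le N$. We now fix the scheme.

We construct a sufficient set for each dyadic block of times $[i2^j,(i+1)2^j]\subset[0,r]$. For $j=0$ we take all pairs of edges. To pass from $j$ to $j+1$, we concatenate the itineraries of the two halves of a block whenever they have the same edge at the middle time. The resulting {\em candidates} form a sufficient set, which we prune. By Lemma \ref{L:prune}, all sets so obtained are sufficient. They have at most $64NV^5\le(nN)^C$ members.

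Given the sets at level $j$, one test determines all sets at level $j+1$. Indeed, consider a candidate $(e_a,\dots,e_c)$. The scheme tells us whether each edge is mapped into the line of the next one. If not, the domain is empty by (C1). If so, consecutive lines are related by known invertible affine maps. Use them to transport the endpoints of $e_a,\dots,e_c$ back to time $a$ and forward to time $c$. This gives at most $4(r+1)$ quotients of polynomials of degree at most $Cn$. The domain and the label are the intersections of the transported edges. Hence the order of these quotients, taken over all candidates of all blocks, determines which domains are empty, how the others are ordered, and which labels coincide. Pruning uses nothing else.

After $\log_2r$ tests we know a sufficient set from time $0$ to time $r$. On each of its domains, $S$ is a nonconstant affine function with known coefficients in terms of $\theta$. Let $Y$ be the set of points of these domains at which $S$ is an integer. It contains all marked points. Since $\|S\|\le N$, one more test determines the order of the points of $Y$ and the grid points $i/N$, together with the values of $S$ on $Y$.

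For a grid point $x$, let $y$ be the last point of $Y\cap[0,x]$ and put $A(x):=S(y)$. Put $A(x):=0$ if there is no such point. Then
$$
|S(x)-A(x)|<2 .
$$
Otherwise $[y,x]$, respectively $[0,x]$, would contain a passage, whose right endpoint would belong to $Y$ and contradict the definition of $A(x)$.

The numbers $A(x)$ depend only on the scheme and the outcomes. So two functions $f$ with the same scheme and outcomes differ by at most $4+2/3$ on the grid, and by at most $4+4/3=16\eps$ everywhere. We have used at most $C\ln n$ tests. The theorem now follows from \eqref{E:test} and Lemma \ref{L:chain}. \hfill$\Box$

\section{Approximation of smoothness classes}\label{S:classes}

\subsection{The exact order in the uniform norm}

Let $0<s\le1$ and $1/s<p\le\infty$. We denote by $U^s_p$ the set of $f\in C[0,1]$ with $|f|_{W^s_p}\le1$. For $p=\infty$ this is the Lip $s$ seminorm. For $p<\infty$ it is $\|f'\|_{L_p}$ if $s=1$, and
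$$
\Big(\iint\frac{|f(x)-f(y)|^p}{|x-y|^{sp+1}}\,dx\,dy\Big)^{1/p}\qquad\text{if }s<1 .
$$

\begin{theorem}\label{T:main}
Let $\cX=\Gamma^L$ with $L\ge3$, or let $\cX=\Upsilon^2$. There are constants $c,C>0$, depending only on $s$, $p$, and $L$, such that
$$
\frac{c}{(n\ln^2n)^{s}}\le\sigma_n(U^s_p,\cX)\le\frac{C}{(n\ln^2n)^{s}},\qquad n\ge2 .
$$
\end{theorem}

\noindent{\bf Proof:}
For $f\in U^s_p$ we have $\osc_N(f)\le CN^{-s}$. This estimate is due to Birman and Solomyak \cite{BS}, and we recall the argument. It is clear for $p=\infty$. For $p<\infty$, the Sobolev embedding bounds the oscillation of $f$ on $I$ by $C|I|^{s-1/p}|f|_{W^s_p(I)}$. Bisect dyadic intervals as long as the oscillation exceeds $\eps$. At most $\min\{2^j,C\eps^{-p}2^{-j(sp-1)}\}$ intervals of length $2^{-j}$ are bisected, and these numbers add up to at most $C\eps^{-1/s}$.

For large $n$, the upper bound now follows from Theorem \ref{T:upper} and Lemma \ref{L:elem} with $N=\lfloor cn\ln^2n\rfloor$. For bounded $n$, constant approximants suffice.

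For the lower bound, let $H(x):=(1-|2x-1|)_+$ and consider the $2^M$ functions
\begin{equation}\label{E:bumps}
f_\beta(x):=\delta\sum_{i=0}^{M-1}\beta_iH(Mx-i),\qquad\beta\in\{-1,1\}^M,\quad\delta:=c_0M^{-s}.
\end{equation}
They satisfy $|f_\beta(x)-f_\beta(y)|\le2\delta\min\{1,M|x-y|\}$, so they lie in $U^s_p$ when $c_0=c_0(s,p)$ is small. Take $\eps:=\delta/9$ and $N:=18M$. Then $\omega(f_\beta,1/N)\le\eps$, and distinct $f_\beta$ are at distance $18\eps$. If $\sigma_n(f_\beta,\cX)<\eps$ for all $\beta$, Theorem \ref{T:entropy} gives
$$
M\ln2\le Cn\ln n\,\ln(18nM).
$$
This fails for $M=\lceil C_1n\ln^2n\rceil$ with $C_1$ large. For this $M$ we conclude that $\sigma_n(U^s_p,\cX)\ge c_0M^{-s}/9$. \hfill$\Box$

\subsection{Composition without self similarity}

The construction needs both kinds of elementary factors. With splines alone, which is the setting of Theorem 4.1(i) of \cite{DDFHP}, composition gains nothing on Lip $1$.

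\begin{proposition}\label{P:splines}
For every $n\ge1$ there is an $f\in U^1_\infty$ such that $\|f-S\|\ge c/n$ for every composition $S=S_r\circ\cdots\circ S_1$ of splines with at most $n$ knots in all.
\end{proposition}

\noindent{\bf Proof:}
Let $f$ have slopes $1/2$ and $1$ alternately on $M:=18(n+1)$ equal intervals. The function $S$ is affine near $x$ unless $S(x)=S_r\circ\cdots\circ S_j(\xi)$ for some $j$ and some knot $\xi$ of $S_j$. There are at most $n$ such values, so the range of $f$ contains an open interval of length $9/M$ free of them. If $\|f-S\|<3/M$, then $S$ is affine on the preimage under $f$ of the closed middle third of that interval. This preimage has length at least $3/M$, so it contains two consecutive intervals of the partition. The second difference of $f$ at their endpoints is $\pm1/(2M)$, whence $\|f-S\|\ge1/(8M)$. \hfill$\Box$

\subsection{Approximation in $L_q$}

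Lemma \ref{L:prune} uses \eqref{E:osc} at every point. If the approximant may oscillate wildly on a set of small measure, then the bit extraction of \cite{BMM,Y2} can be carried out with a single real variable.

\begin{theorem}\label{T:Lq}
Let $\cX$ be as in Theorem \ref{T:main} and let $1\le q<\infty$. There is an absolute constant $C$ such that
$$
\sigma_{Cm}(f,\cX)_{L_q}\le4\,\omega(f,m^{-2}),\qquad f\in C[0,1],\quad m\ge1 .
$$
\end{theorem}

\noindent{\bf Proof:}
Put $N:=m^2$ and apply \eqref{E:walk} to the uniform partition. Let $0<\mu<1$. It suffices to find $S\in\cK_{Cm}$ with $|S|\le N$, such that $|S-w|\le2$ on all the intervals
$$
I_{ij}:=[im+j,\ im+j+1-\mu],\qquad0\le i,j<m,
$$
since we can then let $\mu\to0$. Put $b:=9N$ and $\beta_{il}:=w(im+l)-w(im+l-1)$ for $1\le l\le m$.

Let $h$ be the wave that rises on each $[im,(i+1)m-\mu]$ and falls on the following interval of length $\mu$. Let $\phi$ be a spline with at most $2m$ knots such that $\phi(v)=b^{j-m}-(m-\mu)v$ when $(m-\mu)v\in I_{0j}$. Then $x+\phi(h(x))=im+b^{j-m}$ on $I_{ij}$. A spline with at most $2m$ knots, affine on each $[im,im+1/2]$, sends this number to
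$$
y=w(im)+\sum_{l=1}^m\beta_{il}\,b^{\,j+1-l}.
$$
For $e=m-1,\dots,1$, apply the spline with four knots that equals $y$ for $|y|\le b^e/3$ and equals $y\mp(b^e-1)$ for $\pm y\ge2b^e/3$. At that stage, the terms other than the one containing $b^e$ contribute at most $N+2b^{e-1}\le b^e/3$ in absolute value. So this spline replaces the term $\beta_{il}b^e$, if there is one, by $\beta_{il}$. At the end we have $w(im+j+1)$ up to an error of at most $2/b$. Truncating to $[-N,N]$ completes the construction. \hfill$\Box$

\medskip
On the unit ball of Lip $\alpha$ this gives the $L_q$ error $Cn^{-2\alpha}$. By the lower bound in \cite{Si}, no fixed width does better. Thus width two is as good as any fixed width on these classes for every $q<\infty$, while for $q=\infty$ it loses half of the exponent.

\section{The second logarithm and stability}

A continuous selection of $n$ parameters cannot improve on the error $n^{-\alpha}$ for Lip $\alpha$ \cite{DHM}. As explained in \cite[\S8]{DDFHP}, even the first logarithm therefore requires a discontinuous selection. The second also requires high precision. If all parameters are taken from a fixed set with $A$ elements, then $\cX_n$ has at most $\exp(Cn\ln(nA))$ members. Comparison with \eqref{E:bumps} shows that the order in Theorem \ref{T:main} can then be attained only if $\ln A\ge c\ln^2n$ for large $n$. So the second logarithm is invisible in models that allow polynomially many values for each parameter, such as the one used for the lower bound in \cite{HZ}.

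With smooth bumps in \eqref{E:bumps}, Theorem \ref{T:entropy} gives the lower bound $(n\ln^2n)^{-s}$ for H\"older classes of every order $s>1$ as well. We have not proved a matching upper bound in that range. Nor does our lower bound cover sums of compositions, as in Theorem 4.1(ii) of \cite{DDFHP}, because the oscillations of two summands may cancel.

\section{Appendix}

We prove Lemma \ref{L:factor}. Put $\ell:=k^4$. We construct one dictionary for each part, and take their union together with the identity.

\subsection{Proof of Lemma \ref{L:factor}(i)}

It suffices to treat one walk $w$ of length $\ell$. We remove its small folds one at a time, as in rainflow counting \cite{ME}, and estimate what remains as in \cite{HW}.

The {\em arms} of a walk are its maximal intervals of monotonicity. Let $a_1,\dots,a_m$ be their lengths. Arm $i$ is {\em removable} if $1<i<m$ and $a_i\le\min\{a_{i-1},a_{i+1}\}$. If this arm is $[p,p+r]$, then $w=w'\circ Z_{p,r}$, where
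$$
Z_{p,r}(x):=\begin{cases}x,&x\le p,\\2p-x,&p\le x\le p+r,\\x-2r,&x\ge p+r,\end{cases}
\qquad
w'(x):=\begin{cases}w(x),&x\le p,\\w(x+2r),&x\ge p.\end{cases}
$$
The walk $w'$ is shorter than $w$ by $2r$. In it, arms $i-1,i,i+1$ have merged into one arm of length $a_{i-1}-a_i+a_{i+1}\ge a_{i-1}$. The map $Z_{p,r}$ sends the domain of $w$ onto that of $w'$ and becomes a bridge after rescaling.

We repeatedly remove the leftmost removable arm until none is left. This gives
$$
w=F\circ Z_{p_\nu,r_\nu}\circ\cdots\circ Z_{p_1,r_1},\qquad\sum_jr_j\le\ell/2 .
$$
Since $F$ has no removable arm, its arm lengths form a strictly increasing sequence followed by a strictly decreasing one. They are positive integers with sum at most $\ell$. So $F$ has at most $2\sqrt{2\ell}\le3k^2$ pieces.

We next show that
\begin{equation}\label{E:back}
p_{j+1}\ge p_j-2r_{j+1}.
\end{equation}
Let arm $i$ be removed at step $j$. The arms with index at most $i-3$ keep their neighbors and remain non-removable. If arm $i-2$ becomes removable, then $a_{i-2}>a_{i-1}$, since it was not removable before. In that case $r_{j+1}=a_{i-2}$ and $p_{j+1}=p_j-a_{i-1}-a_{i-2}$. If the merged arm is removed next, then $r_{j+1}\ge a_{i-1}$ and $p_{j+1}=p_j-a_{i-1}$. In all other cases $p_{j+1}\ge p_j$. This proves \eqref{E:back}.

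Put $p_0:=0$. By \eqref{E:back}, the decreases of the sequence $(p_j)$ add up to at most $\ell$, so its increases add up to at most $2\ell$. Give step $j$ the weight $r_j+|p_j-p_{j-1}|$. The total weight is less than $4\ell$. Divide the steps into $4\ell/k=4k^3$ batches, some possibly empty, according to the interval $[(i-1)k,ik)$ that contains their cumulative weight. In each batch, the steps after the first have total weight less than $k$.

The rescaled composition of a nonempty batch is a bridge with at most $\ell+1$ knots. It is determined by the current length of the walk, the first pair $(p,r)$, and a word of length less than $k$ in four letters. Indeed, we can code each later step by $|p_j-p_{j-1}|$ signs, $r_j-1$ blanks, and a stop. At most $\ell^34^k$ bridges arise in this way, which proves (i). \hfill$\Box$

\subsection{Proof of Lemma \ref{L:factor}(ii)}

Let the intervals have lengths $2^{-d_1},\dots,2^{-d_N}$ from left to right, and put $e_i:=d_{i+1}-d_i$. They are the leaves of a binary tree with $2N-2$ edges. The paths between consecutive leaves use each edge at most twice, so $\sum|e_i|\le4N$. Give the junction of intervals $i$ and $i+1$ the weight $1+|e_i|$. Cut at each junction where the cumulative weight reaches or passes a new multiple of $\ell$. This gives $T\le1+5N/\ell$ groups of intervals, and the interior junctions of each group have total weight less than $\ell$.

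Consider one group. Renumber its intervals $1,\dots,\nu$, where $\nu\le\ell$, and rescale it to $[0,\lambda]$ so that its first interval is $[0,1]$. Let $V_i(x):=x$ for $x\le i$ and $V_i(x):=i+2^{e_i}(x-i)$ for $x\ge i$. Then $V_{\nu-1}\circ\cdots\circ V_1$ maps the $i$-th interval affinely onto $[i-1,i]$. The interval $[0,\lambda]$ and all its intermediate images lie in $[0,B]$, where $B:=\ell2^\ell$.

Divide the $V_i$ into $k^3$ batches by cumulative weight, as in part (i). The composition $V$ of a nonempty batch is determined by its first pair $(i,e_i)$ and a word of length less than $k$ in three letters. So there are at most $2\ell^23^k$ possibilities. Replace $V$ by the continuous map that equals $\min\{V,B\}$ on $[0,B]$, is affine on $[B,2B]$, and fixes $2B$. This map is nondecreasing and agrees with $V$ on the current image of $[0,\lambda]$. Rescaled to $[0,1]$, it is a bridge with at most $\ell+4$ knots. These bridges form our dictionary.

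Composing the modified batches and then applying $\min\{\cdot,\nu\}$, we obtain a function on $[0,2B]$ that is the counting map of the group on $[0,\lambda]$ and is constant on $[\lambda,2B]$. Rescale these functions to consecutive unit intervals, and add to each the number of intervals in the earlier groups. The result is a continuous $g$ of the form \eqref{E:form}, with two pieces in each $F_i$.

Finally, let $v$ follow the affine map of each group onto its copy of $[0,\lambda]$, except on a short interval at the right end of the group. There let $v$ run affinely to the end of the corresponding unit interval. Then $v$ is continuous and has at most $2T$ knots. As the short intervals shrink, $g\circ v$ tends uniformly to the counting map. \hfill$\Box$

\end{document}
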